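# How Many Patients Does It Take to Uncover a Bias Mechanism?

Claude

*Autonomous unpublished manuscript*

## Abstract

When an observational study disagrees with a randomized trial, the cause may be confounding, selection, or a difference between the two populations. A recent diagnostic separates these explanations, but it needs an estimate of the bias in each covariate stratum, which a small trial cannot supply. We determine how much data the diagnosis itself requires. In our model, mechanisms are drawn independently across strata from unknown priors, and the unmeasured covariate has any number of states. For every design, we prove matching exponential bounds on the minimax error, governed by the number of strata that contain a few patients from each study.

With $k$ equally likely strata, recognizing confounding takes order $k^{2/3}$ observational patients. Once there are $k$ of them, the required trial size does not grow with $k$. Recognizing selection on an unmeasured covariate takes order $k^{1-1/m}$ observational patients, however large the trial, where the integer $m$ is given exactly by zeros of Laguerre polynomials. The optimal tests fit no nuisance function. Treatment misclassification can be added to the diagnosis without changing its rate.

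## 1 Introduction

Comparing an observational study (OS) with a randomized controlled trial (RCT) can show that the OS is biased [3, 4]. Repairing the study requires knowing why. Confounding calls for a larger adjustment set, while outcome-dependent enrollment calls for a new cohort definition, as in the reanalysis of the Women's Health Initiative [2].

Demirel, Hussain, De Bartolomeis and Sontag [1] showed that the data can carry this information. They draw the selection, treatment and outcome mechanisms independently in each covariate stratum. They then read the source of bias from the covariances between the absolute bias and three conditional variances.

Their guarantee has two restrictions. First, the signs are computed for a binary unmeasured covariate and one family of priors, and they can reverse under other priors (Section 3.1). Second, the estimators assume consistent estimates of the bias function. With $k$ unrelated strata, this generally requires many more than $k$ patients in each study. Their experiments lose power as the trial shrinks or the covariate dimension grows, which raises the question of whether the loss is unavoidable.

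We answer this question by drawing on two lines of work, reviewed in Appendix B: i) causal tests that compare units from one environment [6, 7], and ii) collision statistics in distribution testing [10–12]. Patients who share a stratum also share its mechanisms. Each bias mechanism first becomes recognizable in groups of a particular size, and we find those sizes.

**Contributions.** We extend the taxonomy of [1] to unknown priors and arbitrary discrete hidden covariates (Section 3). Our main theorem gives the minimax error of each diagnosis for every design, up to constants in the exponent (Section 4.1). The upper bounds use new signals that need no nuisance estimates (Section 4.2). The lower bounds exhibit different mechanisms that agree exactly on smaller groups (Section 4.3). Finally, we treat measurement bias, which [1] leaves open (Section 5).

## 2 Notation and Background

The measured covariates define strata $x\in\{1,\dots,k\}$. For each OS patient we observe a selection indicator $S$. If $S=1$, we also observe a binary treatment $A$ and a binary outcome $Y$. The RCT is internally valid and assigns treatment by a fair coin. Within a stratum, let

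$$s=P_{\rm os}(S=1),\qquad e_a=P_{\rm os}(A=a\mid S=1),\qquad o_a=se_a,$$
$$f_a=E_{\rm os}[Y\mid S=1,A=a],\qquad g_a=E_{\rm rct}[Y\mid A=a].$$

The bias is $b_a=g_a-f_a$. Write $f=(f_0,f_1)$, $g=(g_0,g_1)$ and $\eta=(s,e_1,f,g)$. The *design* lists the numbers $N_x$ of OS patients and $n_x$ of RCT patients in each stratum.

**Assumption 1 (Independent strata).** The vectors $\eta(1),\dots,\eta(k)$ are i.i.d. from an unknown law $P$, independently of the design. Patients are independent given these vectors.

From now on, expectations are over $P$. Fix $\varepsilon>0$.

**Assumption 2 (Non-degeneracy).** For $a=0,1$, each of $Eo_a$, $\operatorname{Var}(e_a)$ and $\operatorname{Var}(g_a)$ is at least $\varepsilon$.

We call arm $a$ *biased* if $E[o_a|b_a|]\ge\varepsilon$. An *$(i,j)$-group* consists of $i$ OS patients and $j$ RCT patients from one stratum. The number of strata that contain such a group is

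$$D_{ij}=\#\{x:N_x\ge i,\ n_x\ge j\}.$$

## 3 A Taxonomy of Biases with Unknown Priors

We consider five classes of laws, all satisfying Assumption 2. In the unbiased class $\mathcal H_{\rm none}$, the variables $s$, $e_1$ and $g$ are independent, and $f=g$. In each other class at least one arm is biased. As in [1], one mechanism acts at a time.

### 3.1 Category 1: Unmeasured Covariates

**Transportability bias, $\mathcal H_{\rm tr}$.** The variables $s$, $e_1$ and $(f,g)$ are independent. The law of $(f,g)$ is otherwise unrestricted, so the two populations may differ in any way.

The next two classes involve an unmeasured covariate $U$ with finitely or countably many states. Within a stratum, $U$ has the same distribution $\pi$ in both populations. The vector $\pi$ may be fixed or random, with any law. The outcome means $(y_u^0,y_u^1)\in[0,1]^2$ are exchangeable in $u$, and $g_a=\sum_u\pi_uy_u^a$. When a denominator below vanishes, we put $f_a=g_a$.

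**Confounding bias, $\mathcal H_{\rm conf}$.** The treatment probabilities $z_u^1=1-z_u^0$ are exchangeable in $u$. The four objects $s,\pi,z,y$ are independent, and

$$e_a=\sum_u\pi_uz_u^a,\qquad f_a=\sum_u\pi_uz_u^ay_u^a\big/e_a .$$

We require both arms to be biased.

**Selection bias type 1, $\mathcal H_{\rm sel1}$.** Fix $\mu,v>0$ with $\mu(1+v)<1$. The selection probabilities $z_u$ are i.i.d. from any law on $[0,1]$ with $Ez_u\ge\mu$ and $\operatorname{Var}(z_u)\ge v(Ez_u)^2$. The four objects $e_1,\pi,z,y$ are independent, and

$$s=\sum_u\pi_uz_u,\qquad f_a=\sum_u\pi_uz_uy_u^a\big/s .$$

Algorithm 1 of [1] corresponds to binary $U$ and i.i.d. draws from a particular prior. Its sign pattern does not extend to these classes. For example, let $\pi=(\frac12,\frac12)$, and let the $z_u^1$ be i.i.d., equal to $0.5$ with probability $0.9$ and to $0.1$ otherwise. Confounding bias then occurs only where $e_0e_1=0.21$, whereas $E[e_0e_1]=0.2412$. The covariance of $|b_1|$ with the treatment variance is therefore negative, opposite to the sign that [1] assigns to confounding.

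### 3.2 Category 2: Colliders

**Selection bias type 2, $\mathcal H_{\rm sel2}$.** Treatment $a$ is given with probability $t_a$. A patient with treatment $a$ and outcome $y$ is selected with probability $\ell\theta_{ay}$. The $\theta_{ay}\in[\varepsilon,1]$ are unknown constants, and $(\ell,t_1)\in(0,1]\times[0,1]$ is independent of $g$. With $T_a=\theta_{a0}(1-g_a)+\theta_{a1}g_a$, we have

$$o_a=\ell t_aT_a,\qquad f_a=\theta_{a1}g_a/T_a .$$

## 4 Uncovering Bias Mechanisms via Patients Who Share a Stratum

### 4.1 The Cost of Each Diagnosis

One integer is needed to state the result. Let $L_r^{(\nu)}$ denote the generalized Laguerre polynomial.

**Definition 1 (Selection order).** Let $\Lambda_j$ be $\mu v$ times the largest zero of $L_{(j+1)/2}^{(1/v-1)}$ for odd $j$, and of $L_{j/2}^{(1/v)}$ for even $j$. Set

$$m=\min\{j:\Lambda_j>1\}.$$

Lemma A.3 shows that $m\ge3$ and

$$\frac{(1-\mu)^2}{2\mu v}<m\le2+\frac{1-\mu}{\mu v}.\tag{1}$$

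For instance, $m=3$ when $\mu=v=\frac12$, and $m=14$ when $\mu=0.05$ and $v=1$.

For a class $\mathcal H$, let $R(\mathcal H)$ be the minimax probability of answering the question "is $P\in\mathcal H$?" incorrectly. The minimum is over all tests, and the maximum is over the union of the five classes.

**Theorem 1.** *Fix $\mu,v$ and a sufficiently small $\varepsilon$. There are $c,C>0$, depending only on these parameters, such that for every $k$, every design and each of the five classes,*

$$\tfrac12e^{-CD(\mathcal H)}\le R(\mathcal H)\le Ce^{-cD(\mathcal H)},$$

*where $D(\mathcal H)$ is given in Table 1. The minimax error of naming the class among all five obeys the same bounds with $D(\mathcal H_{\rm tr})$. For $\mathcal H_{\rm none}$, $\mathcal H_{\rm sel2}$ and $\mathcal H_{\rm conf}$, one can take $c$ polynomial in $\varepsilon$ and free of $\mu,v$.*

**Table 1.** What each diagnosis requires. The last column is for $k\to\infty$ equally likely strata, $N$ OS patients and $n$ RCT patients. The symbol $\gg$ means that the ratio diverges.

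| Class | $D(\mathcal H)$ | The error tends to zero if and only if |
|---|---|---|
| Selection type 2 | $\max(D_{20},D_{11})$ | $N\gg1$ and $N(N+n)\gg k$ |
| No bias | $\min(D_{20},D_{11},D_{02})$ | $N\gg\sqrt k$ and $n\gg\sqrt k$ |
| Confounding | $\min(D_{30},D_{21})$ | $N\gg k^{2/3}$ and $n\gg1+(k/N)^2$ |
| Selection type 1 | $\min(D_{m0},D_{21})$ | $N\gg k^{1-1/m}$ and $n\gg1+(k/N)^2$ |
| Transportability | $\min(D_{m0},D_{21},D_{02})$ | $N\gg k^{1-1/m}$ and $n\gg\sqrt k+(k/N)^2$ |

The counts depend only on covariates, so they are available before any outcome is collected. The last column is a special case of the following result, which allows any covariate shift.

**Corollary 2.** *Let the OS and RCT patients be assigned to strata independently, with fixed probabilities $p_x$ and $p'_x$ respectively. Along any sequence of such problems, $R(\mathcal H)\to0$ if and only if the expression for $D(\mathcal H)$ diverges when $D_{ij}$ is replaced by*

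$$d_{ij}=\sum_x\min(1,Np_x)^i\min(1,np'_x)^j .$$

Thus every diagnosis is possible while almost all strata are empty in both studies. Moreover, when $N\ge k$, confounding can be recognized to any fixed accuracy with a trial whose size is independent of $k$. Certifying the absence of bias still needs order $\sqrt k$ trial patients.

### 4.2 Signals That Need No Nuisance Estimators

For a weight $W\ge0$, write $\langle\phi\rangle_W=E[W\phi]/EW$.

**Definition 2 (Group signals).** For $a=0,1$ and $3\le j\le m$, let

$$\begin{aligned}
\rho_a^{20}&=\langle f_a\rangle_{o_a^2}-\langle f_a\rangle_{o_a}, &
\rho_a^{11}&=\langle g_a\rangle_{o_a}-Eg_a,\\
\alpha_a^{21}&=\langle f_ag_a\rangle_{o_a^2}-\langle f_ag_a\rangle_{so_a}, &
\alpha_a^{30}&=\langle f_a^2\rangle_{o_a^3}-\langle f_a^2\rangle_{so_a^2},\\
\beta_a^{21}&=\langle f_ag_a\rangle_{so_a}-\langle f_ag_a\rangle_{o_a}, &
\beta_a^{j0}&=\langle f_a^2\rangle_{s^{j-2}o_a^2}-\langle f_a^2\rangle_{o_a^2},
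\end{aligned}$$
$$\gamma_a=\langle f_a^2\rangle_{o_a^2}-2\langle f_ag_a\rangle_{o_a}+Eg_a^2 .$$

A superscript gives the group from which the signal is estimated. The signal $\gamma$ uses $(2,0)$-, $(1,1)$- and $(0,2)$-groups.

For example, take three selected OS patients from one stratum, of whom the first two received treatment $a$. The signal $\alpha_a^{30}$ measures whether the third patient's *treatment* predicts that the first two both have the *outcome*. Every $\rho$, $\alpha$ and $\beta$ signal is such an association in a $2\times2$ table, with one observation per stratum. Fisher's exact test therefore gives valid $p$-values for them without knowledge of $\varepsilon$.

**Theorem 3.** *There is $\Delta=\Delta(\varepsilon,\mu,v)>0$ for which Table 2 holds throughout each class. An entry $0$ means that all signals in the family vanish. An entry $\ne0$ means that at least one has absolute value at least $\Delta$.*

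**Table 2.** Group signals under each mechanism. A dot marks an entry that is not needed.

| Class | $\rho^{20}$ | $\rho^{11}$ | $\alpha$ | $\beta$ | $\gamma$ |
|---|---|---|---|---|---|
| No bias | $0$ | $0$ | $0$ | $0$ | $0$ |
| Transportability | $0$ | $0$ | $0$ | $0$ | $\ne0$ |
| Confounding | $0$ | $0$ | $\ne0$ | $0$ | $\ne0$ |
| Selection type 1 | $0$ | $0$ | $0$ | $\ne0$ | $\ne0$ |
| Selection type 2 | $\ne0$ | $\ne0$ | $\cdot$ | $\cdot$ | $\cdot$ |

The idea is that the product of two outcomes measures how often two patients share a hidden state. When hidden states are unequally likely, a trial patient exposes their influence through $\alpha^{21}$ or $\beta^{21}$. When they are equally likely, these two signals vanish and the OS must supply the evidence.

In that case confounding has an advantage over selection. Any excess of a hidden state among the treated is a deficit among the controls, and this prevents $\alpha_0^{30}$ and $\alpha_1^{30}$ from vanishing together. No such constraint is observable for selection, because unselected patients have no recorded outcomes.

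### 4.3 Smaller Groups Carry No Information

Two laws *agree on $(i,j)$-groups* if they give the records of such a group the same distribution. Their *overlap* is one minus their total variation distance as laws of $\eta$.

**Theorem 4.** *Let $\varepsilon$ be sufficiently small, depending on $\mu,v$. For each item below there are $P$ in the stated class and $Q\in\mathcal H_{\rm tr}$ that agree on all the listed groups. Their overlap is at least an absolute constant $c_0>0$.*

1. *$\mathcal H_{\rm none}$, with a separate pair for each case: (a) $i\le1$; (b) $j\le1$; (c) $i=0$ or $j=0$.*
2. *$\mathcal H_{\rm sel2}$: all groups with $i=0$ or $(i,j)=(1,0)$.*
3. *$\mathcal H_{\rm conf}$: all groups with $i\le2$.*
4. *$\mathcal H_{\rm sel1}$: all groups with $i\le m-1$.*
5. *$\mathcal H_{\rm sel1}$: all groups with $i\le1$ or $j=0$.*
6. *$\mathcal H_{\rm conf}$: all groups with $i\le1$ or $j=0$.*

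Item 4 explains the Laguerre polynomials. If the selection probabilities were Gamma variables, the selection rate would be independent of the hidden composition of the cohort [14]. Selection would then look exactly like transportability bias. Probabilities cannot exceed one, but a law on $[0,1]$ can match $m-1$ Gamma moments.

The same fact makes rare or weak selection hard to recognize even with unlimited patients.

**Proposition 5.** *Let $G$ be Gamma with mean $\mu$ and variance $v\mu^2$. Consider a type 1 selection model with $\pi=(\frac12,\frac12)$ and $z_u$ distributed as $\min(G,1)$. There is a transportability model such that, for every design, every test between the two has worst-case error at least $\frac12-k\Pr(G>1)$.*

For $\mu=0.05$ and $v=1$, this bound is $\frac12-ke^{-20}$. For fixed $\mu$, a fixed outcome prior that depends on $U$, and $v\to0$, the bias has order $\sqrt v$ and $e^{\Omega(1/v)}$ strata are necessary. By Theorem 1, confounding of that size needs only polynomially many groups.

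## 5 Measurement Bias and Asymmetric Confounding

**Measurement bias.** Misclassifying the outcome at fixed rates makes $f_a$ an affine function of $g_a$. The resulting law belongs to $\mathcal H_{\rm tr}$ whenever an arm is biased. Outcome misclassification therefore cannot be separated from unrestricted transportability bias.

Misclassifying the treatment is different. In the class $\mathcal H_{\rm mis}$, the selection rate $s$, the true propensity $t_1$ and $g$ are independent. Treatment $a$ is recorded with probability $\lambda'_a$ if it was given, and with probability $\lambda_a<\lambda'_a$ otherwise. These rates are unknown constants. Assumption 2 holds for the recorded data, and some arm is biased.

**Theorem 6.** *The minimax error of naming the class among all six, including $\mathcal H_{\rm mis}$, satisfies the bounds of Theorem 1 with $D(\mathcal H_{\rm tr})$.*

**Asymmetric confounding.** Exchangeability makes the bias average to zero across strata, as it does in [1]. For binary $U$, larger groups remove the need for this symmetry.

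**Proposition 7.** *In the definition of $\mathcal H_{\rm conf}$, take $U$ binary, drop exchangeability, and allow $\pi$ and $z$ to be dependent. This class can be tested against $\mathcal H_{\rm none}\cup\mathcal H_{\rm tr}\cup\mathcal H_{\rm sel1}$ with error at most $Ce^{-cD_{32}}$.*

For equally likely strata, $N=n\gg k^{4/5}$ suffices. We do not claim that this rate is optimal.

## 6 Conclusion

The source of bias in an OS can be determined from far fewer patients than are needed to estimate the bias function. The required amount differs sharply between mechanisms, and beyond the thresholds in Table 1 a larger trial cannot replace observational patients.

The main limitations are the independence of strata and mechanisms, and the restriction to one mechanism at a time. The second cannot simply be dropped: Remark A.4 gives a combination of confounding and transportability bias whose law lies in $\mathcal H_{\rm tr}$. Our constants are not optimized, and the gap for type 1 selection is obtained by compactness. The tests have not been evaluated empirically.

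## A Proofs

### A.1 Useful Lemmas

**Lemma A.1 (Groups and moments).** *Call a polynomial in $o_0,o_1,o_0f_0,o_1f_1,g_0,g_1$ an $(i,j)$-polynomial if it has degree at most $i$ in the first four variables and at most $j$ in the last two. The mean of each such polynomial has a bounded unbiased estimator based on one $(i,j)$-group. Two laws that give these polynomials the same means agree on $(i,j)$-groups.*

*Proof.* Given $\eta$, the statistics $1\{S=1,A=a\}$ and $1\{S=1,A=a,Y=1\}$ of an OS patient have means $o_a$ and $o_af_a$. The statistic $2\cdot1\{A=a,Y=1\}$ of an RCT patient has mean $g_a$. Multiplying such statistics over distinct patients gives the estimators. Conversely, since $s=o_0+o_1$, the conditional probability of any list of records is an $(i,j)$-polynomial. ∎

For the next lemma, let $P$ lie in $\mathcal H_{\rm conf}$ or $\mathcal H_{\rm sel1}$, and fix an arm $a$. Under confounding, write $z$ for $z^a$. Define

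$$\bar z=\sum_u\pi_uz_u,\qquad q_u=\pi_uz_u/\bar z,\qquad w_u=\pi_u(z_u-\bar z),\qquad H=\|w\|^2,$$

with $q=\pi$ when $\bar z=0$. Thus $f_a=q\cdot y^a$, and $\bar z$ is $e_a$ under confounding and $s$ under selection. The other factor of $o_a$ is independent of $(\pi,z,y)$, so it cancels from all weighted means in Definition 2. Put

$$\sigma_a^2=\tfrac12E(y_1^a-y_2^a)^2,\quad \sigma_z^2=\tfrac12E(z_1-z_2)^2,\quad \kappa=E\|\pi\|^2,\quad \tau=E\sum_u\pi_u(\pi_u-\kappa)^2 .$$

**Lemma A.2 (Hidden states).**

*(i) Given $(s,e_1,\pi,z)$, both $f_a$ and $g_a$ have mean $Ey_1^a$. With $\omega=E[y_1^ay_2^a]$, the conditional means of $f_a^2$, $f_ag_a$ and $g_a^2$ are*
$$\omega+\sigma_a^2\|q\|^2,\qquad \omega+\sigma_a^2\,q\cdot\pi,\qquad \omega+\sigma_a^2\|\pi\|^2 .$$

*(ii) We have*
$$\langle q\cdot\pi\rangle_{\bar z}=\kappa,\qquad \langle q\cdot\pi\rangle_{\bar z^2}=\kappa+\frac{\sigma_z^2\tau}{E\bar z^2},\qquad \langle\|q\|^2\rangle_{\bar z^2}=\kappa+\frac{\sigma_z^2\kappa(1-\kappa)}{E\bar z^2}.$$

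*(iii) If arm $a$ is biased, each of $\sigma_a^2$, $\sigma_z^2$, $EH$, $\kappa$ and $1-\kappa$ is at least $\varepsilon^2$.*

*Proof.* (i) Exchangeability gives $E[y_u^ay_{u'}^a]=\omega+\sigma_a^21\{u=u'\}$. Both $q$ and $\pi$ sum to one.

(ii) Let $\omega_z=E[z_1z_2]$, and note that $E\sum_u\pi_u^3=\kappa^2+\tau$. By independence of $\pi$ and $z$,

$$E[\bar z\,q\cdot\pi]=\kappa E\bar z,\qquad E\bar z^2=\omega_z+\kappa\sigma_z^2,$$
$$E[\bar z^2q\cdot\pi]=\kappa\omega_z+(\kappa^2+\tau)\sigma_z^2,\qquad E[\bar z^2\|q\|^2]=\kappa(\omega_z+\sigma_z^2).$$

Dividing gives the three identities.

(iii) We have $\bar zb_a=-w\cdot y^a$ and $\sum_uw_u=0$. Hence

$$\varepsilon^2\le E(o_ab_a)^2\le E(\bar zb_a)^2=\sigma_a^2EH .$$

Both factors are at most one, so each is at least $\varepsilon^2$. Next, $H\le\|\pi\|^2$ gives $EH\le\kappa$. Finally,

$$H\le\sum_u\pi_u(z_u-\bar z)^2=\tfrac12\sum_{u,u'}\pi_u\pi_{u'}(z_u-z_{u'})^2$$

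gives $EH\le\sigma_z^2(1-\kappa)$. ∎

**Lemma A.3 (Gamma moments on the unit interval).** *Let $\Gamma$ be the Gamma law with mean $\mu$ and variance $v\mu^2$. A law on $[0,1]$ with the first $j$ moments of $\Gamma$ exists if and only if $\Lambda_j\le1$. Each $\Lambda_j$ is nondecreasing in $\mu$ and $v$. If $\mu(1+v)<1$, then $m\ge3$ and (1) holds.*

*Proof.* Write $j=2r-1+\iota$ with $\iota\in\{0,1\}$. The orthogonal polynomials of $x^\iota d\Gamma(x)$ are $L_r^{(1/v-1+\iota)}(x/(\mu v))$. We use two standard facts [16].

First, the zeros of the $r$-th polynomial are the eigenvalues of the $r\times r$ Jacobi matrix, which represents the quadratic form $\int xp^2\,x^\iota d\Gamma$ in an orthonormal basis of polynomials of degree below $r$. Here its diagonal and off-diagonal entries are

$$\mu\big(1+(2i+\iota)v\big)\quad(0\le i<r),\qquad \mu\sqrt{iv\big(1+(i-1+\iota)v\big)}\quad(1\le i<r).$$

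Second, these zeros, together with $0$ when $\iota=1$, support a probability law with the first $j$ moments of $\Gamma$. This is Gauss quadrature for $\iota=0$ and Gauss–Radau quadrature for $\iota=1$.

The second fact gives existence when $\Lambda_j\le1$. If $\Lambda_j>1$, the top eigenvector gives a polynomial $p$ of degree below $r$ with $\int x^\iota(1-x)p^2d\Gamma<0$. The integrand has degree at most $j$ and is nonnegative on $[0,1]$, so no matching law exists.

The matrix entries are nonnegative and nondecreasing in $\mu$ and $v$, so the top eigenvalue is nondecreasing too. Since $\Lambda_1=\mu$ and $\Lambda_2=\mu(1+v)$, we have $m\ge3$. The last diagonal entry and the row sums give

$$\mu\big(1+(j-1)v\big)\le\Lambda_j\le\mu\Big(\sqrt{jv/2}+\sqrt{1+jv/2}\Big)^2 .$$

The left side exceeds one when $j>1+(1-\mu)/(\mu v)$. The right side exceeds one only when $j>(1-\mu)^2/(2\mu v)$. This proves (1). ∎

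### A.2 Proof of the Result in Section 4.2

*Proof of Theorem 3.*

**The zero entries.** The $\alpha$ signals vanish whenever $e_1$ is independent of $(s,f,g)$. The $\beta$ signals vanish whenever $s$ is independent of $(e_1,f,g)$. The $\rho$ signals vanish in $\mathcal H_{\rm none}$ and $\mathcal H_{\rm tr}$ by independence, and in $\mathcal H_{\rm conf}$ and $\mathcal H_{\rm sel1}$ by Lemma A.2(i).

**The signal $\gamma$.** In $\mathcal H_{\rm none}$ and $\mathcal H_{\rm tr}$, we have $\gamma_a=Eb_a^2$. This is zero in the first class, and at least $\varepsilon^2$ for a biased arm in the second. For a biased arm in $\mathcal H_{\rm conf}$ or $\mathcal H_{\rm sel1}$, Lemma A.2 gives

$$\gamma_a=\sigma_a^2\sigma_z^2\kappa(1-\kappa)/E\bar z^2\ge\varepsilon^8 .$$

**Selection type 2.** Let arm $a$ be biased, and put $\delta=\theta_{a1}-\theta_{a0}$. Since $o_ab_a=-\ell t_a\delta g_a(1-g_a)$, we have $|\delta|\ge4\varepsilon$. The factor $\ell t_a$ cancels from the weighted means, and direct computation gives

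$$\rho_a^{11}=\frac{\delta\operatorname{Var}(g_a)}{ET_a},\qquad \rho_a^{20}=\frac{\theta_{a0}\theta_{a1}\delta\operatorname{Var}(g_a)}{ET_a\,E[T_a^2]}.$$

Both have absolute value at least $4\varepsilon^4$.

**Confounding.** By Lemma A.2,

$$\alpha_a^{21}=\sigma_a^2\sigma_z^2\tau/E[e_a^2]\ge\varepsilon^4\tau .$$

If $\tau\ge\varepsilon^6/9$, this gives the required gap. Suppose instead that $\sqrt\tau<\varepsilon^3/3$.

Write $q^a,w^a$ for the vectors of arm $a$. Then $e_aq^a=e_a\pi+w^a$ and $w^0=-w^1$, so $H$ is the same in both arms. Expanding,

$$e_a^2\|q^a\|^2=\kappa e_a^2+H+r_a,\qquad r_a=\sum_u(\pi_u-\kappa)\big(e_a^2\pi_u+2e_aw_u^a\big).$$

Since $|w_u^a|\le\pi_u$, Cauchy–Schwarz gives $E|r_a|\le3\sqrt\tau$. Let $\zeta_a=E[e_a^3]/E[e_a^2]\in[0,1]$. By Lemma A.2(i),

$$E[e_a^3]\,\alpha_a^{30}/\sigma_a^2=E\big[(e_a-\zeta_a)(H+r_a)\big].$$

Cauchy–Schwarz also gives $\zeta_a\ge E[e_a^2]/Ee_a=Ee_a+\operatorname{Var}(e_a)/Ee_a$. Hence $\zeta_0+\zeta_1\ge1+4\varepsilon$. Summing over the arms and using $e_0+e_1=1$,

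$$\sum_a E[e_a^3]\,\alpha_a^{30}/\sigma_a^2\le-4\varepsilon EH+6\sqrt\tau\le-2\varepsilon^3.\tag{2}$$

Both arms are biased, so both $\sigma_a^2$ are at least $\varepsilon^2$. Therefore $\alpha_a^{30}\le-\varepsilon^5$ for some $a$.

**Selection type 1.** Suppose there is no uniform gap. Then there is a sequence of laws in $\mathcal H_{\rm sel1}$, with a common biased arm $a$, along which all the $\beta$ signals tend to zero. Lemma A.2 gives $\beta_a^{21}\ge\varepsilon^4\tau$, so $\tau\to0$.

Pass to a subsequence along which $\kappa$ converges in $(0,1)$ and the law of $z_1$ converges weakly to a law $F$ on $[0,1]$. The mean $\mu'$ and squared coefficient of variation $v'$ of $F$ satisfy $\mu'\ge\mu$ and $v'\ge v$.

Let $\psi(t)=\log Ee^{tz_1}$. Since $s^2\|q\|^2=\sum_u\pi_u^2z_u^2$ and the $z_u$ are i.i.d.,

$$E[e^{ts}\mid\pi]=\exp\sum_u\psi(\pi_ut),$$
$$E\big[s^2\|q\|^2e^{ts}\mid\pi\big]=E[e^{ts}\mid\pi]\sum_u\pi_u^2\,(\psi''+\psi'^2)(\pi_ut).$$

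Each Taylor coefficient on the right is a polynomial in the moments of $z_1$ and the power sums $\sum_u\pi_u^l$. These power sums lie in $[0,1]$, and

$$E\Big|\sum_u\pi_u^l-\kappa^{l-1}\Big|\le(l-1)\sqrt\tau\to0 .$$

Now let $\kappa$ and $\psi$ denote the limiting objects, and put $\Phi(t)=\exp(\psi(\kappa t)/\kappa)$. Coefficient by coefficient, $Ee^{ts}\to\Phi(t)$ and

$$E[s^2e^{ts}]\to\Phi''(t)=\Phi(t)\,(\kappa\psi''+\psi'^2)(\kappa t),$$
$$E\big[s^2\|q\|^2e^{ts}\big]\to\Phi(t)\,\kappa\,(\psi''+\psi'^2)(\kappa t).$$

By Lemma A.2(i),

$$\beta_a^{j0}=\sigma_a^2\big(\langle\|q\|^2\rangle_{s^j}-\langle\|q\|^2\rangle_{s^2}\big),$$

where $\sigma_a^2\ge\varepsilon^2$ and $Es^j\ge\mu^j$. The coefficients of $t^0,\dots,t^{m-2}$ in the two limiting series therefore have a common ratio $r$. Dividing by $\Phi$ and rescaling $t$,

$$\kappa(\psi''+\psi'^2)=r(\kappa\psi''+\psi'^2)+O(t^{m-1}).$$

At $t=0$ this gives $r=\kappa(1+v')/(1+\kappa v')<1$. Rearranging,

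$$\psi''=v'\psi'^2+O(t^{m-1}).$$

This equation determines the cumulants of orders $2,\dots,m$ recursively from $\psi'(0)=\mu'$. The Gamma cumulant generating function $-\log(1-\mu'v't)/v'$ solves it exactly. Hence $F$ has the first $m$ moments of that Gamma law. This contradicts Lemma A.3, because $\Lambda_m(\mu',v')\ge\Lambda_m(\mu,v)>1$. ∎

### A.3 Proofs of the Results in Section 4.3

*Proof of Theorem 4.* Let $F_0$ be uniform on $\{\frac14,\frac34\}$. The *law under weight $W$* means the law under $W\,dP/EW$. Throughout, $\phi$ is an arbitrary bounded function, and agreement is checked through Lemma A.1.

We use finitely many constructions, depending only on $\mu,v$. In each, the quantities in Assumption 2 and the required biases are strictly positive. They therefore belong to their classes once $\varepsilon$ is small enough.

**Item 1.** Let $s=1$. Let $e_1,Z_0,Z,Z'$ be i.i.d. from $F_0$, and let $\xi$ be independent of them and uniform on $\{-\frac14,0,\frac14\}$. Put $f_0=g_0=Z_0$. Under $P$, let $(f_1,g_1)=(Z,Z)$. Under $Q$, let $(f_1,g_1)$ be

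$$\text{(a) }(Z+\xi,Z),\qquad\text{(b) }(Z,Z+\xi),\qquad\text{(c) }(Z,Z').$$

In (a) and (b), the relevant polynomials are affine in $\xi$. In (c), each study separately has the same law under $P$ and $Q$. The overlap is at least $\frac13$.

**Item 2.** Under $P$, let $\ell=1$ and let $t_1,g_0,g_1$ be i.i.d. from $F_0$. Set $\theta_{11}=1$ and the other $\theta_{ay}$ to $\frac12$.

Under $Q$, make $s,e_1,f_0,f_1,g$ independent. Give $s$ and $g$ their laws under $P$, give $e_1$ its law under weight $s$, and give $f_a$ its law under weight $o_a$. Then $Eo_a$, $E[o_af_a]$ and the law of $g$ are unchanged. The law $P$ has finite support, and each of its atoms is an atom of $Q$, so the overlap is positive.

**Common setup for items 3–6.** Take $U$ binary. Unless stated otherwise, the four outcome means $y_u^a$ are i.i.d. from $F_0$. In confounding models take $s=1$, and in selection models take $e_1\sim F_0$.

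In each item, $(s,e_1,y)$ will have the same law under $P$ and $Q$. The event that $y_1^a=y_2^a$ in both arms has probability at least $\frac14$. On that event $f_a=g_a=y_1^a$ under both laws. The overlap is therefore at least $\frac14$.

**Item 3.** Under $P$, let $\pi=(\frac12,\frac12)$ and let the $z_u^1$ be i.i.d. from $F_0$. Then

$$f_a=g_a+d_ah_a,\qquad d_a=q_1^a-q_2^a,\qquad h_a=(y_1^a-y_2^a)/2 .$$

The vector $(e_1,d_0,d_1)$ is independent of $(g,h_0,h_1)$. Given $g$, the variables $h_0,h_1$ are independent and symmetric. The mean of a $(2,j)$-polynomial therefore involves $d_0,d_1$ only through $E[e_a^2d_a^2]$.

Under $Q$, replace $d_a$ by the constant $d=\langle d_a^2\rangle_{e_a^2}^{1/2}$, which is the same for both arms by symmetry. All these means are preserved. The law $Q$ is the transportability model with hidden distribution $(\frac{1+d}2,\frac{1-d}2)$ in the OS and $(\frac12,\frac12)$ in the RCT.

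The agreement uses only that $F_0$ is symmetric about $\frac12$, so it also holds for the priors of [1].

**Item 4.** Under $P$, let $\pi=(\frac12,\frac12)$. By Lemma A.3, we can draw the $z_u$ from a law on $[0,1]$ with the first $m-1$ moments of $\Gamma$. Since $m\ge3$, its mean and variance are $\mu$ and $v\mu^2$.

Under $Q$, keep $s,e_1,y,g$ and put $f_a=By_1^a+(1-B)y_2^a$, where $B\sim{\rm Beta}(1/v,1/v)$ is independent of them.

Given $(e_1,y)$, a monomial of degree $l$ in the four OS variables has the form $s^lK(q_1)$. It is also a homogeneous polynomial of degree $l$ in $(z_1,z_2)$. For $l\le m-1$, its mean is therefore unchanged when $z_1,z_2$ are replaced by independent draws from $\Gamma$. After this replacement, $q_1=z_1/(z_1+z_2)$ has the law of $B$ and is independent of $s$, while $Es^l$ is unchanged. The mean is thus $Es^l\,EK(B)$, as it is under $Q$.

**A Dirichlet identity.** Let $\pi_1\sim{\rm Beta}(\nu_0+\nu_1,\nu_0+\nu_1)$, and independently let $z_1,z_2$ be i.i.d. ${\rm Beta}(\nu_1,\nu_0)$. We can realize these variables from independent unit-scale Gamma variables $G_{ua}$ of shape $\nu_a$, by taking

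$$\pi_u\propto G_{u0}+G_{u1},\qquad z_u=G_{u1}/(G_{u0}+G_{u1}).$$

A sum of independent Gamma variables with common scale is independent of their proportions. It follows that the three objects

$$\bar z,\qquad\big(\pi_uz_u/\bar z\big)_u,\qquad\big(\pi_u(1-z_u)/(1-\bar z)\big)_u\tag{3}$$

are independent.

**Item 5.** Use (3) as the selection model $P$. Choose $\nu_0,\nu_1$ so that $z_u$ has mean $\mu$ and variance $v\mu^2$, which is possible because $\mu(1+v)<1$.

Under $Q$, draw $(y,f,g)$ from its law under weight $s$, and independently draw $(s,e_1)$ from its law under $P$. Since $E[s\mid\pi,y]=\mu$, the weight does not change the law of $(y,g)$.

By (3), $f$ is independent of $(s,e_1)$ under $P$. So $(s,e_1,f)$ has the same law under $P$ and $Q$, which covers $j=0$. For $r=0,1$, the definition of $Q$ gives

$$E_P[o_af_a^r\phi(g)]=Eo_a\cdot\langle f_a^r\phi(g)\rangle_s=E_Q[o_af_a^r\phi(g)].$$

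This covers $i\le1$.

**Item 6.** Use (3) as the treatment model $P$, with $\nu_0=\nu_1=1$. Modify the outcome prior as follows. An independent fair coin $J$ chooses an arm, and in the other arm $y_2^{1-J}$ is set equal to $y_1^{1-J}$. The prior remains exchangeable, and both arms are biased.

Under $Q$, draw $(y,f,g)$ from its law under weight $e_J$, and draw $e_1$ independently from its law under $P$. Since $E[e_a\mid J,\pi,y]=\frac12$, the weight does not change the law of $(y,g)$.

By (3), $(J,f)$ is independent of $e_1$ under $P$. Hence $(e_1,f)$ has the same law under $P$ and $Q$, which covers $j=0$.

For $i\le1$, let $r\in\{0,1\}$. Then

$$E_Q[e_af_a^r\phi(g)]=E_P[e_Jf_a^r\phi(g)]=E_P[e_af_a^r\phi(g)].$$

The last equality is immediate on $\{J=a\}$. On $\{J\ne a\}$ we have $f_a=g_a$, and both $e_J$ and $e_a$ have mean $\frac12$ given $(J,\pi,y)$. ∎

**Remark A.4.** In the model $P$ of item 6, change the hidden distribution in the RCT to $(\frac12,\frac12)$. The model now has both confounding and transportability bias. By (3), $(f,g)$ is independent of $e_1$, so its law lies in $\mathcal H_{\rm tr}$.

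*Proof of Proposition 5.* Let $G_1,G_2$ be independent copies of $G$, and put $z_u=\min(G_u,1)$. In the transportability model, keep $e_1,y,g$. Use the selection rate $\min\{(G_1+G_2)/2,1\}$ and the OS hidden distribution $(G_1,G_2)/(G_1+G_2)$. These last two objects are independent. The two models give the same $\eta$ unless some $G_u$ exceeds one. Over $k$ strata, their total variation distance is therefore at most $2k\Pr(G>1)$. ∎

### A.4 Proofs of the Results in Section 4.1

*Proof of Theorem 1.*

**Upper bounds.** Every numerator and denominator in Definition 2 is the mean of an $(i,j)$-polynomial for the indicated group. Estimate it using Lemma A.1 and one group from each of the $D_{ij}$ eligible strata. These groups are i.i.d.

A weight of degree $i$ is at least $o_a^i$, so its mean is at least $\varepsilon^i$. By Hoeffding's inequality, each signal is estimated to within $\Delta/3$ except with probability $Ce^{-cD}$, where $D$ is the smallest count that it uses.

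Say that a family *fires* if one of its estimates exceeds $\Delta/2$ in absolute value. By Theorem 3, the following rules are correct whenever the estimates they use are accurate to within $\Delta/3$.

- Accept $\mathcal H_{\rm sel2}$ if $\rho$ fires, using whichever of $\rho^{20}$ and $\rho^{11}$ has more groups.
- Accept $\mathcal H_{\rm none}$ if neither $\rho^{11}$ nor $\gamma$ fires.
- Accept $\mathcal H_{\rm conf}$ if $\alpha$ fires and $\rho^{11}$ does not.
- Accept $\mathcal H_{\rm sel1}$ if $\beta$ fires and $\rho^{11}$ does not.
- Accept $\mathcal H_{\rm tr}$ if $\gamma$ fires and none of $\rho^{11},\alpha,\beta$ does.

The count $D_{ij}$ is nonincreasing in both indices. Hence every count used for $\mathcal H$ is at least $D(\mathcal H)$, and every count used by the five rules together is at least $D(\mathcal H_{\rm tr})$. The first three rules need only the explicit polynomial gaps from Appendix A.2, which gives the last claim of the theorem.

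**Lower bounds.** Take a pair $P,Q$ from Theorem 4, and let $D$ be the number of strata whose group is not on its list. The data of each listed stratum can be coupled to coincide. The data of each other stratum can be coupled to coincide with probability at least $c_0$. Strata are independent, so every test between $P$ and $Q$ has worst-case error at least $c_0^D/2$.

For items 1(a), 1(b) and 1(c), $D$ equals $D_{20}$, $D_{02}$ and $D_{11}$. For item 2, $D\le D_{20}+D_{11}$. For items 3–6, $D$ equals $D_{30}$, $D_{m0}$, $D_{21}$ and $D_{21}$. Exactly one member of each pair is in $\mathcal H_{\rm tr}$, so every pair also bounds the transportability row and the five-way problem. This gives all the stated lower bounds. ∎

*Proof of Corollary 2.* A union bound gives $\Pr(N_x\ge i)\le\min(1,Np_x)^i$. For $N\ge i\ge1$, split the patients into $i$ blocks of size at least $N/(2i)$. Each block meets stratum $x$ with probability at least $\min(1,Np_x)/(4i)$. The same bounds hold for $n_x$. Thus $ED_{ij}\le d_{ij}$, and the reverse inequality holds up to a constant once $N\ge i$ and $n\ge j$. These two conditions hold eventually if $d_{ij}\to\infty$.

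Increasing functions of distinct multinomial counts are nonpositively correlated [17], and the two studies are independent. Hence $\operatorname{Var}(D_{ij})\le ED_{ij}$. So $d_{ij}\to\infty$ implies $D_{ij}\to\infty$ in probability, and sufficiency follows from Theorem 1.

If the expression does not diverge, there are a subsequence and a fixed pair from Theorem 4 for which $ED$ is bounded. By Jensen's inequality, the error is then at least $E[c_0^D]/2\ge c_0^{ED}/2$, which stays away from zero.

For equally likely strata, $d_{ij}=k\min(1,N/k)^i\min(1,n/k)^j$. This gives the last column of Table 1. ∎

### A.5 Proofs of the Results in Section 5

*Proof of Theorem 6.* The lower bound follows from Theorem 1. For the upper bound, put $h_a=g_a-g_{1-a}$ and define

$$\chi_a=E[g_ah_a]-\langle f_ah_a\rangle_{o_a},\qquad \chi'_a=\langle f_ah_a\rangle_{o_a^2}-\langle f_ah_a\rangle_{so_a}.$$

These signals use $(0,2)$-, $(1,1)$- and $(2,1)$-groups.

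In $\mathcal H_{\rm none}$ and $\mathcal H_{\rm tr}$, independence gives $\chi'_a=0$. In $\mathcal H_{\rm conf}$ and $\mathcal H_{\rm sel1}$, we have $E[o_af_a\mid\pi,y]=g_aEo_a$, so $\chi_a=0$.

In $\mathcal H_{\rm mis}$, the vector $g$ is independent of $(s,e_1)$, so $\rho^{11}$ vanishes. Moreover,

$$e_a=\lambda'_at_a+\lambda_at_{1-a},\qquad b_a=M_ah_a,\qquad M_a=\lambda_at_{1-a}/e_a\in[0,1].$$

For a biased arm, it follows that $\chi_a=\langle b_ah_a\rangle_{o_a}\ge E[o_ab_a^2]\ge\varepsilon^2$. Substituting $t_{1-a}=(\lambda'_a-e_a)/(\lambda'_a-\lambda_a)$ gives

$$\chi'_a=\big(\langle M_a\rangle_{e_a}-\langle M_a\rangle_{e_a^2}\big)E[h_a^2]=\frac{\lambda_a\lambda'_a\operatorname{Var}(e_a)\,E[h_a^2]}{(\lambda'_a-\lambda_a)\,Ee_a\,E[e_a^2]}\ge\varepsilon^3 .$$

The last step uses $\lambda_aE|h_a|\ge E[o_a|b_a|]\ge\varepsilon$.

Reduce $\Delta$ to at most $\varepsilon^3$. Declare type 2 selection if $\rho^{11}$ fires. Otherwise, declare misclassification if both $\chi$ and $\chi'$ fire. In the remaining case, apply the rules from Theorem 1. The same Hoeffding bound controls the error. ∎

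*Proof of Proposition 7.* Consider the signal

$$\delta_a=\langle b_a^2\rangle_{o_a^3}-\langle b_a^2\rangle_{so_a^2}.$$

It uses $(3,2)$-groups, and it vanishes whenever $e_1$ is independent of $(s,f,g)$. This covers the three null classes.

Under binary confounding, $e_ab_a=\pm w_1(y_1^a-y_2^a)$, where $w_1=\pi_1(z_1^1-e_1)$. Put $H=w_1^2$ and $\sigma_a^2=E(y_1^a-y_2^a)^2$. Then $E[e_a^2b_a^2\mid\pi,z]=\sigma_a^2H$. Both arms are biased, so $EH$ and both $\sigma_a^2$ are at least $\varepsilon^2$. The computation leading to (2), now with $r_a=0$, gives

$$\sum_aE[e_a^3]\,\delta_a/\sigma_a^2=(1-\zeta_0-\zeta_1)EH\le-4\varepsilon^3 .$$

Hence $\delta_a\le-2\varepsilon^5$ for some $a$, and Hoeffding's inequality completes the proof. ∎

## B Related Work

**Benchmarking observational studies.** Trial data have been used to falsify observational estimates and to locate biased subgroups [3, 4]. Fawkes et al. [5] prove limits on validating such estimates. These works concern the presence or size of bias. The question of its mechanism, the taxonomy, and the stratum-wise generative model used here are due to Demirel et al. [1]. To our knowledge, no sample complexity bounds were previously available for their problem.

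**Independent mechanisms across environments.** Comparing units from one environment is an idea of Guo et al. [6] and of Karlsson and Krijthe [7]. The latter detect confounding by testing whether one unit's treatment predicts another's outcome, under a faithfulness assumption. Our $\rho^{20}$ is a signal of that kind. It vanishes throughout $\mathcal H_{\rm conf}$, and item 3 of Theorem 4 shows that no test using at most two OS patients per stratum can work uniformly there. Other methods test the dependence of fitted mechanisms [8], or separate confounding from selection through the variables whose mechanisms shift together [9]. They rely on estimating or testing mechanisms within environments, which is not possible when each stratum holds only a few patients.

**Distribution testing.** Collision statistics and lower bounds by moment matching are standard tools for large discrete domains [10–12], including conditional independence testing [13]. Our reduction to group counts follows that approach. The new part is the determination of which groups separate the causal mechanisms (Theorems 3 and 4). The constructions rely on the classical independence properties of the Gamma and Dirichlet laws, characterized by Lukacs [14] and by Geiger and Heckerman [15].
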